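# On cuts with a fixed handle: even 1-trees and exact separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\{0,\frac12\}$-cut for the *Symmetric Travelling Salesman Problem* has a *handle*, the set of vertices whose degree equations are used to derive it. Caprara & Letchford showed that, once the handle is fixed, a superclass of these cuts can be separated in polynomial time. We ask which polytope the cuts themselves define.

In the Held–Karp formulation, the answer is a min-max theorem. At any point $x^*$ of the subtour polytope, twice the largest violation of a $\{0,\frac12\}$-cut with handle $H$ equals the least probability that a random 1-tree with mean $x^*$ has an odd number of edges leaving $H$. This characterizes the whole $\{0,\frac12\}$-closure. The theorem extends to all matroids, and describes the convex hull of the bases that satisfy one parity constraint.

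We also give exact separation algorithms for points of the subtour polytope. A most violated *comb inequality* with a given handle can be found in polynomial time. In the Held–Karp formulation, so can a most violated *Chvátal-Gomory cut* whose degree multipliers are given and have a fixed common denominator $k$. The exponent is linear in $k$, which is unavoidable under the Exponential Time Hypothesis. When $k$ is part of the input, the problem is strongly $\mathcal{NP}$-complete.

**Key words.** cutting planes – separation – travelling salesman problem – comb inequalities – matroids

## 1. Introduction

Many cutting planes for the *Symmetric Travelling Salesman Problem* (STSP) are built around a vertex set called a *handle*. The oldest are the *2-matching* inequalities of Edmonds [8]. They were followed by the *comb* inequalities of Chvátal [6] and Grötschel & Padberg [13], and by the *domino-parity* inequalities of Letchford [18]. All of these are $\{0,\frac12\}$-*cuts* in the sense of Caprara & Fischetti [1]; see [2, 18].

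Caprara & Letchford [3] extended the notion of a handle to every $\{0,\frac12\}$-cut for the STSP. They proved that the cuts with handle $H$ are split cuts, for disjunctions that depend only on $H$ and one integer. They deduced that some class containing these cuts can be separated in polynomial time.

That argument does not identify what the cuts with handle $H$ achieve. *Which fractional points satisfy all of them?* To our knowledge this question has not been raised.

Its answer refines a theorem of Held & Karp [14]. They showed that, given the degree equations, the subtour elimination constraints say exactly that a point is a convex combination of 1-trees. We show that, in their formulation, the $\{0,\frac12\}$-cuts with handle $H$ say exactly that *these 1-trees can all be chosen with an even number of edges leaving $H$*. When this is impossible, the largest violation measures how much weight must be placed on odd 1-trees (Theorem 2).

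The underlying result concerns matroid bases with a parity constraint (Theorem 1). Optimizing over such bases is known to be easy; see Gabow & Tarjan [12] and Liu & Xu [19]. The closest linear descriptions that we know constrain the cardinality of the whole solution. They are due to Jeroslow [15], for the cube, and Maurras & Stephan [20], for independent sets. We allow the parity of an arbitrary subset. For bipartite matchings, where two matroids are involved, the analogous polytope has exponential extension complexity [16] and facets with large coefficients [22].

Trees also lead to exact separation. For a given point of the subtour polytope and a given handle, a most violated comb inequality can be found in polynomial time (Theorem 5). Finet & Drouin-Touchette [10] recently proved that comb separation is $\mathcal{NP}$-hard, so the difficulty lies entirely in choosing the handle. In the Held–Karp formulation we go on to treat all Chvátal-Gomory cuts whose degree multipliers are prescribed multiples of $1/k$. We give an algorithm with exponent $O(k)$ and a matching conditional lower bound (Theorems 3 and 4).

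Section 2 makes the notion of a handle precise and restates the cuts in matroid terms. Section 3 contains the polyhedral results and Section 4 the separation results. Section 5 lists some open questions.

We work in the complete graph $(V,E)$ on $n\ge4$ vertices. As usual, $E(S)$ and $\delta(S)$ are the sets of edges with two ends and with one end in $S$, and $x(F):=\sum_{e\in F}x_e$. The *standard formulation* consists of the degree equations, the *subtour elimination constraints* (SECs) and non-negativity:

$$x(\delta(i))=2\qquad(i\in V),\tag{1}$$
$$x(E(S))\le |S|-1\qquad(S\subset V,\ 2\le|S|\le n-2),\tag{2}$$
$$x_e\ge0\qquad(e\in E).\tag{3}$$

It defines the *subtour polytope* $P$.

A *Chvátal-Gomory* (CG) cut for an integral system $Ax\le\beta$ is an inequality $\lambda Ax\le\lfloor\lambda\beta\rfloor$ with $\lambda\ge0$ and $\lambda A$ integral. Equations count as pairs of inequalities. The cut is a *mod-$k$ cut* if all multipliers lie in $\{0,1/k,\dots,(k-1)/k\}$, and a $\{0,\frac12\}$-cut if $k=2$. Its *violation* at $x^*$ is $\lambda Ax^*-\lfloor\lambda\beta\rfloor$. If $x^*$ satisfies the system, reducing the multipliers modulo 1 cannot decrease the violation.

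## 2. Handles and prices

The handle belongs to the derivation of a cut. It can change when a SEC is replaced by its complement, or when two SECs are uncrossed as in [3, Lemma 2]. A convention is therefore needed, and we use two. The first is the one under which Theorem 3 of [3] is proved.

**Definition 1.** *A* nested cut with handle $H$ *is a $\{0,\frac12\}$-cut of (1)–(3) that uses the degree equations of precisely the vertices in $H$, and whose SECs form a nested (laminar) family.*

The second convention fixes a *root* $o\in V$. A *1-tree* is a spanning tree on $V\setminus\{o\}$ together with two edges at $o$. The 1-trees are the bases of a matroid. By [9, 14], their convex hull is described by non-negativity, the SECs with $o\notin S$ or $|S|=2$, the degree equation of $o$, and

$$x(E)=n.\tag{4}$$

Adding the other degree equations gives the *Held–Karp formulation* of $P$.

**Definition 2.** *A* rooted cut with handle $H\subseteq V\setminus\{o\}$ *is a $\{0,\frac12\}$-cut of the Held–Karp formulation in which, among the vertices other than $o$, precisely those in $H$ have their degree equations used.*

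For example, a comb inequality with handle $H$ whose teeth avoid $o$ is a rooted cut with handle $H\setminus\{o\}$. When all handles are allowed, the choice of formulation makes no difference.

**Proposition 1.** *A point of $P$ satisfies all $\{0,\frac12\}$-cuts of the standard formulation if and only if it satisfies all rooted cuts.*

*Proof.* We have the identity
$$x(E(V\setminus S))=x(E(S))+x(E)-\sum_{i\in S}x(\delta(i)),$$
and the right hand sides of these constraints obey the same relation. So, in any derivation, the SEC on $S$ can be replaced by the SEC on $V\setminus S$, provided that the multipliers of (4) and of some degree equations are changed by $\pm\frac12$. We then reduce all multipliers modulo 1. Replacing every set that contains $o$ turns a standard derivation into a rooted one.

Conversely, a rooted derivation is a standard one unless it uses (4). If it uses (4) and some SEC, one replacement removes (4). Suppose it uses (4) and no SEC. Then rounding occurs only if $n$ is odd, and on $P$ the cut is equivalent to $x(E\setminus\delta(H))\ge1$ for some $H\subseteq V$. This holds throughout $P$, because $x(\delta(H))\le2\min\{|H|,n-|H|\}\le n-1$. □

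We now pass to an arbitrary matroid, given by an independence oracle. It has a ground set $E$ of size $m\ge2$, rank function $r$ and base polytope $Q$. Let $h(p)$ be the largest weight of a base under $p\in\mathbb R^E$. A *swap* of a base $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $B-e+f$ is a base. A *decomposition* of $x^*\in Q$ is an expression of $x^*$ as a convex combination of incidence vectors of bases.

Let $Ax\le\beta$ be the *rank description* of $Q$, namely $x\ge0$, $x(F)\le r(F)$ for $F\subseteq E$, and $x(E)=r(E)$. For 1-trees we use the description given above instead. We need four classical facts; see [7, 9] and [24, Chapters 39, 40 and 50].

- **(F1)** A base has maximum weight under $p$ if and only if $p_e\ge p_f$ for each of its swaps $(e,f)$.
- **(F2)** For integral $p$, the greedy algorithm yields an integral $y\ge0$ with $yA=p$ and $y\beta=h(p)$.
- **(F3)** For integral $p$ and $x^*\in Q$, with level sets $F_t:=\{e:p_e\ge t\}$, we have $h(p)-px^*=\sum_{t\in\mathbb Z}\big(r(F_t)-x^*(F_t)\big)$.
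- **(F4)** A decomposition of a rational $x^*\in Q$ into at most $m$ bases can be found in polynomial time.

Fix an integer $k\ge2$, a vector $a\in\mathbb Z^E$ and $b\in\mathbb Z$. Write $\langle z\rangle\in\{0,\dots,k-1\}$ for the remainder of $z$ modulo $k$.

**Definition 3.** *A base $B$ is* good *if $a(B)\equiv b\pmod k$, and* bad *otherwise. A* price vector *is an integral vector $p\equiv a\pmod k$. Its* price inequality *is*
$$px\le b+k\lfloor(h(p)-b)/k\rfloor.\tag{5}$$

Every good base satisfies (5). The violation of (5) at a given $x^*\in Q$ is
$$\operatorname{viol}(p)=\langle h(p)-b\rangle-\big(h(p)-px^*\big).\tag{6}$$

Price inequalities represent the CG cuts with prescribed multipliers on a set of side constraints.

**Lemma 1.** *Let $x^*\in Q$ satisfy integral side constraints $Dx\le d$, and let $\pi$ have entries in $\{0,\dots,k-1\}$. Put $a:=-\pi D$, $b:=-\pi d$ and $z:=\pi(d-Dx^*)$. Every CG cut with side multipliers $\pi/k$ has violation at most $(\operatorname{viol}(p)-z)/k$ for some price vector $p$. Conversely, from any price vector $p$ one can construct a mod-$k$ cut with these side multipliers and at least that violation.*

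*Proof.* Let the multipliers of $Ax\le\beta$ be $y/k$, and put $p:=yA$. The left hand side of the cut is integral exactly when $p$ is a price vector. The violation is
$$\frac{px^*-b-z}{k}-\left\lfloor\frac{y\beta-b}{k}\right\rfloor.$$
The first assertion follows from $y\beta\ge h(p)$. For the second, take $y$ from (F2) and reduce it modulo $k$. □

For the STSP, the side constraints are the degree equations of $V\setminus\{o\}$. Setting $\pi_o:=0$, we have
$$a_{ij}=-\pi_i-\pi_j,\qquad b=-2\sum_i\pi_i,\qquad z=0.\tag{7}$$

The best price vector is easy to find once a base attaining $h(p)$ is known. For a base $B$, define
$$\tau(B):=\min\big\{u(B)-ux^*:\ u\in\mathbb R^E,\ u_e-u_f\ge\langle a_e-a_f\rangle\text{ for all swaps }(e,f)\text{ of }B\big\}.\tag{8}$$
The dual of (8) is a *transportation problem*. Each $e\in B$ supplies $1-x_e^*$, each $f\notin B$ demands $x_f^*$, and a unit shipped along a swap $(e,f)$ earns $\langle a_e-a_f\rangle$. The total earnings are to be maximized.

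**Lemma 2.** *The minimum in (8) is attained by a price vector. The largest value of $\operatorname{viol}(p)$ over the price vectors with $p(B)=h(p)$ is $\langle a(B)-b\rangle-\tau(B)$.*

*Proof.* The program is feasible, as we may take $u=k$ on $B$ and $u=0$ elsewhere. By (F1), $B$ has maximum weight under every feasible $u$, so the objective is non-negative. The substitution $u=a+ky$ turns the constraints into difference constraints on $y$ with integral right hand sides. By total unimodularity, some optimal $y$ is integral.

For a price vector $p$, the conditions $p_e-p_f\ge0$ and $p_e-p_f\ge\langle a_e-a_f\rangle$ are equivalent. So $p$ is feasible in (8) exactly when $p(B)=h(p)$. In that case $h(p)\equiv a(B)\pmod k$, and (6) gives the result. □

## 3. The polytope defined by a handle

In this section $k=2$, except in the final example.

**Theorem 1.** *Let $k=2$ and $x^*\in Q$. The least total weight of bad bases in a decomposition of $x^*$ equals $\max\{0,\max_p\operatorname{viol}(p)\}$, where $p$ ranges over the price vectors.*

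*Proof.* Call the least weight $\omega$. Good bases satisfy (5), and bad bases violate it by at most 1. Hence $\operatorname{viol}(p)\le\omega$ for every $p$.

Suppose that $\omega>0$. By LP duality there are $w\in\mathbb R^E$ and $\gamma\in\mathbb R$ with $wx^*-\gamma=\omega$ such that
$$w(B)\le\gamma\ \text{ for good }B,\qquad w(B)\le\gamma+1\ \text{ for bad }B.$$
Choose a base $B$ of maximum weight under $w$, and put $\mu:=w(B)-\gamma$. Then $\mu\ge\omega>0$, so $B$ is bad and $\mu\le1$.

Let $(e,f)$ be a swap of $B$. By the choice of $B$ we have $w_e-w_f\ge0$. If $a_e-a_f$ is odd, then $B-e+f$ is good, and so $w_e-w_f\ge\mu$. Thus $w/\mu$ is feasible in (8), and
$$\tau(B)\le\frac{w(B)-wx^*}{\mu}=1-\frac{\omega}{\mu}\le1-\omega.$$
By Lemma 2, some price vector has violation $1-\tau(B)\ge\omega$. □

**Corollary 1.** *For any matroid and any $R\subseteq E$, the convex hull of the bases with $|B\cap R|\equiv b\pmod2$ consists of the points of $Q$ that satisfy (5), with $k=2$, for every integral $p$ whose odd entries are exactly those in $R$.*

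Return to the STSP, and call a 1-tree $T$ *$H$-even* or *$H$-odd* according to the parity of $|T\cap\delta(H)|$. Let $P_H$ be the set of points of $P$ that satisfy all rooted cuts with handle $H$. The following theorem answers the question of Section 1.

**Theorem 2.** *Let $x^*\in P$ and $H\subseteq V\setminus\{o\}$. The least total weight of $H$-odd 1-trees in a decomposition of $x^*$ is twice the largest violation of a rooted cut with handle $H$ (taken as zero if none is violated). In particular,*
$$P_H=\operatorname{conv}\{H\text{-even 1-trees}\}\cap\{x:\ (1)\text{ holds}\}.$$

*Proof.* Let $\pi$ be the incidence vector of $H$. By (7), $a$ is odd exactly on $\delta(H)$ and $b$ is even. So the good bases are the $H$-even 1-trees. Apply Lemma 1 and Theorem 1. □

Combining this with Proposition 1 gives a description of the entire closure.

**Corollary 2.** *A point $x^*\in P$ satisfies all $\{0,\frac12\}$-cuts of (1)–(3) if and only if, for each $H\subset V$, it is a convex combination of $H$-even 1-trees.*

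The combination may depend on $H$. A 1-tree that is $H$-even for all $H$ has only even degrees, and is therefore a tour. So exchanging the two quantifiers in Corollary 2 turns the $\{0,\frac12\}$-closure into the travelling salesman polytope.

Dualizing the degree equations in Theorem 2 gives a Lagrangian bound.

**Corollary 3.** *For every cost vector $c$,*
$$\min_{x\in P_H}cx=\max_{\lambda\in\mathbb R^V}\ \min_{T\ H\text{-even}}\Big(c(T)+\sum_{i\in V}\lambda_i(\deg_T(i)-2)\Big).$$

The inner problem is solved in a known way (cf. [12, 19]). Take a minimum 1-tree $T$ for the modified costs and, if it is $H$-odd, make the cheapest swap that changes its parity. This is optimal because the difference between $T$ and any other base splits into swaps of $T$ [24, Corollary 39.12a]. None of these lowers the cost, and one of them must change the parity. Thus one extra swap in each Held–Karp iteration accounts for all rooted cuts with handle $H$.

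The handle-type disjunctions of [3] can be written as $(x(\delta(H))\le2t)\vee(x(\delta(H))\ge2t+2)$ with $t$ integral. Every $H$-even 1-tree satisfies them. By Theorem 2, applying them to the 1-tree polytope and then imposing (1) gives nothing beyond the rooted cuts with handle $H$. We do not treat the question, asked in [3], of what they give when applied to $P$ itself.

Finally, Theorem 1 is special to parity.

**Proposition 2.** *For $k=3$, the price inequalities need not describe the convex hull of the good bases.*

*Proof.* Let a base consist of any three of the six elements $0^\pm,1^\pm,2^\pm$, together with one of $g_1,g_2$. Give $s^\pm$ and $g_s$ the label $a=s$, and let $b=0$. No good base contains $\{0^+,1^+,2^+\}$. Let $x^*$ be $\frac34$ on each $s^+$, $\frac14$ on each $s^-$, and $\frac12$ on $g_1$ and $g_2$. Since $x^*(\{0^+,1^+,2^+\})>2$, this point of $Q$ is not in the convex hull of the good bases.

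By Lemma 2, it suffices to earn 2 in the transportation problem of each bad base $B$. The pair $g_1,g_2$ earns 1 if $g_1\in B$, and $\frac12$ otherwise.

Suppose that the other three elements of $B$ have distinct labels. Then each label has equal supply and demand, of at least $\frac14$. Ship $\frac14$ from each label $s$ to label $s+1$ (mod 3), and the rest within labels. This earns $\frac32$, which is enough.

Otherwise the three elements include both of those with some label $s$, and neither of those with some label $t$. Their labels sum to $s-t$ modulo 3. Ship one unit from label $s$ to label $t$, and the rest within the third label. This earns $\langle s-t\rangle$. The total is below 2 only if $\langle s-t\rangle=1$ and $g_2\in B$, and then $B$ is good. □

## 4. Separation

### 4.1. Earlier algorithms

We call a separation algorithm *exact* for a class if it returns a violated member of that class whenever one exists. Exact polynomial algorithms are known for 2-matching inequalities (Padberg & Rao [23]) and for combs with a fixed number of teeth (Carr [4]). Maximally violated mod-$k$ cuts can also be detected efficiently [2].

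Superclasses can be separated for simple combs [11], for combs in planar support graphs [18], and for a fixed handle [3]. An algorithm for a superclass does not decide whether a comb is violated, and in general that decision is $\mathcal{NP}$-complete [10].

Our algorithms use the fact that a violated cut has small total slack, so that its constraints are tight, or nearly tight, for some member of *any* decomposition of $x^*$. Karger [17] uses tree packings in a similar way to locate minimum cuts.

### 4.2. Separation when the multipliers are fixed

**Theorem 3.** *Given a matroid, a rational $x^*\in Q$ and $k,a,b$, one can find a most violated price inequality, or show that none is violated, by computing one decomposition of $x^*$ and solving at most $m^{2k-3}$ transportation problems.*

*Proof.* Take a decomposition as in (F4), and let $p$ be any price vector with $\operatorname{viol}(p)>0$. By (6), $h(p)-px^*<k-1$. This quantity is an average of the integers $h(p)-p(B')$ over the bases $B'$ of the decomposition. So one of them has $h(p)-p(B')\le k-2$.

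By (F1), a base that is not optimal for $p$ has a swap that gains at least 1. Hence some base $B$ with $p(B)=h(p)$ is within $k-2$ swaps of $B'$.

At most $m\cdot m^{2(k-2)}$ bases lie within $k-2$ swaps of a base of the decomposition. Solve (8) for each of them, and keep the best price vector. By Lemma 2, its violation is at least $\operatorname{viol}(p)$. □

With Lemma 1, this has two immediate consequences.

**Corollary 4.** *Fix $k$. Given $x^*\in P$ and multipliers in $\frac1k\mathbb Z$ for the degree equations of $V\setminus\{o\}$, one can find in polynomial time a most violated CG cut of the Held–Karp formulation with these multipliers, if any is violated. For the rooted cuts with a given handle, $|E|$ transportation problems suffice.*

**Corollary 5.** *Suppose that a system consists of the rank description of a base polytope and $s$ further integral constraints. At a point satisfying the system, mod-$k$ cuts can be separated exactly by solving at most $k^sm^{2k-3}$ transportation problems. In particular, $\{0,\frac12\}$-cuts can be separated in polynomial time when $s=O(\log m)$.*

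The decomposition does not depend on the multipliers, so it can be reused for every candidate handle.

### 4.3. Hardness for large denominators

The growth of the exponent in Theorem 3 cannot be avoided, even for the STSP.

**Theorem 4.** *Given $x^*\in P$, an integer $k$ and degree multipliers $\pi/k$ on $V\setminus\{o\}$, it is strongly $\mathcal{NP}$-complete to decide whether $x^*$ violates a CG cut of the Held–Karp formulation with these multipliers. Under the Exponential Time Hypothesis, this cannot be decided in time $g(k)L^{o(k)}$, where $L$ is the input length and $g$ is any computable function.*

*Proof.* By Lemmas 1 and 2, a 1-tree serves as a certificate, so the problem is in $\mathcal{NP}$.

We reduce from the problem of deciding whether a simple graph $\Gamma=(U,R)$ has a clique on $K+1$ vertices, where $K\ge4$. This problem is $\mathcal{NP}$-complete, and under the Exponential Time Hypothesis it cannot be solved in time $g(K)|U|^{o(K)}$ [5].

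Put $k:=2K+1$ and $q:=\binom{K+1}2$. We may assume that $|R|\ge q$, and so $|R|\ge k$. By adding isolated vertices, we may also assume that $N:=|U|-1\ge2k$. Define
$$\eta:=\frac1{2|R|},\qquad\theta:=(q-1)\eta<\frac12,\qquad\xi:=\frac{2-2\theta}{2N+1}.$$

Let $W$ be a set of $N$ new vertices. The set $V$ consists of $U\cup W$, a copy $i'$ of each $i\in U\cup W$, and the root $o$. Let $\pi$ be $K$ on $U$, $K+1$ on $W$, and zero elsewhere. The table gives the non-zero entries of $x^*$ and the residues of the labels (7). In it, $u\in U$, $w\in W$, and $i,j$ are distinct members of $U\cup W$.

| Edge | $x^*$ | $a$ modulo $k$ |
|---|---|---|
| $ii'$ | $1$ | $-\pi_i$ |
| $e\in R$ | $\eta$ | $1$ |
| $uw$ | $\big(1-\eta\deg_\Gamma(u)-\theta/(N+1)\big)/N$ | $0$ |
| $i'j'$ | $(1-\xi)/(2N)$ | $0$ |
| $oi'$ | $\xi$ | $0$ |
| $ou$ | $\theta/(N+1)$ | $K+1$ |
| $ow$ | $\theta/N$ | $K$ |

These entries are positive, and their numerators and denominators are polynomially bounded. The degree equations follow by summation, using $\sum_u\eta\deg_\Gamma(u)=1$.

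Delete the edges with $x_e^*=0$ and contract the edges $ii'$. The matroid of 1-trees becomes a direct sum $M_0\oplus M_1$. Here $M_0$ is graphic on $2N+1$ nodes, and $M_1$ is uniform of rank two on $\delta(o)$. Within a summand, call $r(F)-x^*(F)$ the *deficit* of $F$. Call an edge of a summand *plain* if its label is $0$ modulo $k$. The edges that are not plain have total value $\frac12$ in $M_0$ and $2\theta<1$ in $M_1$.

*Claim 1.* In each summand, $x^*$ sums to the rank, and every non-empty, non-spanning set has deficit at least $1-1/k$. Consequently $x^*\in P$.

The contracted graph, including $o$, has $2N+2$ nodes of weighted degree 2. Any two nodes are joined by at most two edges, each of value at most $1/(2k)$, and one of these has value at least $1/(4N)$.

Consider a cut whose smaller shore has $t\ge2$ nodes. If $t\le16$, its value is at least $2t-t(t-1)/k\ge4-2/k$, because $k\ge9$. If $t>16$, its value is at least $t(N+1)/(4N)>4$. So a set $S$ of between $2$ and $2N$ nodes of $M_0$ has
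$$|S|-1-x^*(E(S))=\tfrac12x^*(\delta(S))-1\ge1-1/k.$$
Summing over the non-trivial components of an edge set gives the bound for $M_0$. In $M_1$, the sets concerned are single edges. The statement about ranks follows from the degree equations. Thus $x^*$ lies in the 1-tree polytope, and hence in $P$.

*Claim 2.* It suffices to consider price vectors on $M_0\oplus M_1$, with
$$\operatorname{viol}(p)=px^*+K-k\lfloor(h(p)+K)/k\rfloor.\tag{9}$$

Raising the price of an edge $ii'$ by $k$ adds $k$ to $px^*$, and at most $k$ to the right hand side of (5). Lowering the price of an edge with $x^*_e=0$ by $k$ leaves $px^*$ unchanged and does not raise that right hand side. Neither step decreases the violation. After enough steps, every optimal 1-tree contains all edges $ii'$ and no edge with $x_e^*=0$. Conversely, every price vector on $M_0\oplus M_1$ has an extension with this property. Finally, $\sum_i\pi_i\equiv K\pmod k$, so the contraction changes the residue $b\equiv-2K$ to $-K$.

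*Claim 3.* If $\Gamma$ has a clique on $K+1$ vertices, then some price inequality is violated.

Give price $0$ to the plain edges, $1$ to the edges of the clique, and $1-k$ to the rest of $R$. Give price $-K$ to each $ou$ and $-K-1$ to each $ow$. Then $h(p)=K$ and $px^*=k\eta q-K-k\theta$. By (9), $\operatorname{viol}(p)=k\eta>0$.

For the converse, let $\operatorname{viol}(p)>0$. Adding a multiple of $k$ to all prices in one summand does not change the violation. So assume that, in each summand, the largest price of a plain edge is $0$.

*Claim 4.* In each summand, the plain edges of price $0$ form a spanning set, and all prices are below $k$.

By (6) and (F3), the deficits of the level sets $F_t$ of a summand add up to less than $k-1$. So fewer than $k$ values of $t$ give a deficit of at least $1-1/k$.

Let $Y$ be the set of plain edges of price $0$, and suppose that it does not span. By Claim 1, $x^*(Y)$ is at least $2-1/k$ below the rank of the summand. Each of $F_{1-k},\dots,F_0$ consists of $Y$ and edges of total value at most 1. If such a set spans, its deficit is therefore at least $1-1/k$. If it does not, Claim 1 gives the same bound. This is a contradiction.

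Next suppose that some price is at least $k$. Then $F_1,\dots,F_k$ are non-empty and contain no plain edge. Each has deficit at least $1-1/k$, either by Claim 1 or because it has rank at least 2 and value at most 1. This is again a contradiction, and Claim 4 is proved.

Let $Z_0$ and $Z_1$ be the sets of edges of positive price in $M_0$ and $M_1$. By Claim 4, these prices equal the residues in the table. Moreover, $h(p)$ is the largest price of an independent subset of $Z_0\cup Z_1$. Bounding every other price by the largest non-positive number in its residue class gives
$$px^*\le-K-k\theta+k\,x^*(Z_0\cup Z_1).$$
With (9), this yields
$$x^*(Z_0\cup Z_1)-\theta>\lfloor(h(p)+K)/k\rfloor\ge0.\tag{10}$$
The left hand side is at most $\frac12+\theta<1$, so $h(p)\le K$.

Hence $Z_1$ contains no edge $ou$. If it contained an edge $ow$, then $Z_0$ would be empty and $x^*(Z_1)\le\theta$, contrary to (10). So $Z_1$ is empty, $r(Z_0)\le K$, and (10) gives $|Z_0|\ge q$.

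If the non-trivial components of $Z_0\subseteq R$ have ranks $r_1,r_2,\dots$, then
$$|Z_0|\le\sum_j\binom{r_j+1}2\le\binom{K+1}2=q.$$
Equality forces a single component, which is a clique on $K+1$ vertices. By Lemma 1 the reduction is correct, and both assertions follow since $k=2K+1$. □

### 4.4. Combs and nested cuts

A most violated rooted cut need not be a comb. Also, the sets used by a comb or a nested cut may cover every possible root. We now separate these two classes exactly, in the standard formulation.

Fix $x^*\in P$ and let
$$\sigma(S):=|S|-1-x^*(E(S))=\tfrac12x^*(\delta(S))-1.$$
Call a family of sets *light* if its slacks $\sigma(S)$ sum to less than 1. Let $\mathcal L$ consist of the sets with $2\le|S|\le n-2$ and $\sigma(S)<1$. These define cuts of less than twice the minimum value, so $\mathcal L$ can be listed in polynomial time (Nagamochi, Nishimura & Ibaraki [21]).

A *packing* is a family of pairwise disjoint members of $\mathcal L$, possibly empty, each carrying a *mark* in $\{0,1\}$. Its *parity* is the sum of the marks modulo 2.

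**Lemma 3.** *Suppose that each $S\in\mathcal L$ with mark $\varepsilon$ has a cost $g(S,\varepsilon)\in\mathbb Q\cup\{+\infty\}$. For either parity, one can find in polynomial time a packing of that parity that costs no more than any light packing of that parity, or conclude that no such light packing has finite cost.*

*Proof.* Decompose $x^*$ into at most $|E|$ 1-trees. For a 1-tree $T$ and a set $S$ avoiding $o$, the number $|S|-1-|T\cap E(S)|$ is a non-negative integer. It vanishes exactly when $S$ induces a subtree of $T-o$, and its average over the decomposition is $\sigma(S)$. Hence, for every light packing, the decomposition contains a $T$ in which all sets of the packing that avoid $o$ induce subtrees.

Enumerate $T$. Also enumerate the marked set containing $o$, allowing for there being none. Retain only those other sets that avoid it and induce subtrees of $T-o$. A cheapest packing of the retained sets is found by the usual recursion for packing subtrees, as follows.

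Hang $T-o$ from any vertex. For each vertex $i$, working upwards, compute a cheapest packing of each parity inside the full subtree at $i$. Either $i$ is uncovered, or it lies in one of polynomially many marked sets $S$. Deleting $i$, or $S$, leaves full subtrees that have already been treated, and every other set of the packing lies within one of them. Combine their solutions one at a time, keeping the best cost for each parity.

Return the best packing of the required parity found during the enumeration. □

A *comb* with handle $H$ has an odd number $t\ge3$ of pairwise disjoint *teeth* $S_1,\dots,S_t$, each meeting both $H$ and $V\setminus H$. Its inequality can be written as
$$x(\delta(H))+\sum_{j=1}^tx(\delta(S_j))\ge3t+1.\tag{11}$$

**Theorem 5.** *Given a rational $x^*\in P$ and a non-empty $H\subsetneq V$, one can find in polynomial time a most violated member of each of the following classes, or show that no member is violated:*

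*(a) the comb inequalities with handle $H$;*

*(b) the nested cuts with handle $H$.*

*Proof.* (a) For a tooth $S$, the SECs on $S\cap H$ and $S\setminus H$ (trivial for singletons) give $x^*(E(S)\cap\delta(H))\ge1-\sigma(S)$. Since the teeth are disjoint, the left hand side of (11) is at least $3t+\sum_j\sigma(S_j)$. So the teeth of a violated comb form a light family.

Apply Lemma 3 with odd parity. Take $g(S,1):=x^*(\delta(S))-3$ if $S$ meets both $H$ and $V\setminus H$, and let all other costs be infinite. A packing violates (11) exactly when its cost is below $1-x^*(\delta(H))$. A single set cannot achieve this, because every cut has value at least 2. So, if any comb with handle $H$ is violated, the packing returned is a most violated one.

(b) Let $\mathcal F$ be the nested family of a cut. The cut can be violated only if $\sum_{S\in\mathcal F}(|S|-1)$ is odd. Its violation is then $(1-\kappa)/2$, where
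$$\kappa=\sum_{S\in\mathcal F}\sigma(S)+x^*(O)$$
and $O$ is the set of edges lying in an odd number of the sets $\delta(H)$ and $E(S)$, $S\in\mathcal F$. In particular, a violated cut has a light family.

Let $\ell(S)$ be the number of members of $\mathcal F$ that contain $S$, including $S$ itself, and put
$$\Delta(S):=x^*(E(S)\cap\delta(H))-x^*(E(S)\setminus\delta(H)).$$
The members that contain both ends of a given edge have levels $\ell=1,2,\dots$, and each of them switches that edge in or out of $O$. Therefore
$$\kappa=x^*(\delta(H))+\sum_{S\in\mathcal F}\big(\sigma(S)+(-1)^{\ell(S)}\Delta(S)\big).\tag{12}$$

Consider a nested family whose only maximal member is $S$. Give $S$ a sign $s\in\{-1,1\}$, and let the signs alternate from each level to the next. The *value* of the family is the sum of the terms $\sigma(S')\pm\Delta(S')$ with these signs. Its *mark* is $\sum(|S'|-1)$ modulo 2.

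Take the sets $S\in\mathcal L$ in order of size. For each sign $s$ and mark $\varepsilon$, we compute such a family whose value $g_s(S,\varepsilon)$ is at most that of every light one. We put $g_s(S,\varepsilon):=+\infty$ if none is found. To do this, apply Lemma 3 to the proper subsets of $S$, with costs $g_{-s}$ and parity $\varepsilon-(|S|-1)$. Then adjoin $S$ and add $\sigma(S)+s\Delta(S)$. Since subfamilies of a light family are light, the required bound follows by induction.

A last application of Lemma 3, with costs $g_{-1}$ and odd parity, gives a nested family. By (12), its value of $\kappa$ is at most that of every violated nested cut with handle $H$. □

## 5. Conclusion

In the Held–Karp formulation, the $\{0,\frac12\}$-cuts with handle $H$ impose even parity across $\delta(H)$ on the 1-trees, and nothing else. At points of the subtour polytope, these cuts can be separated exactly in polynomial time for a given handle, as can the comb inequalities and nested cuts. For prescribed degree multipliers with denominator $k$, the exponent of the running time is linear in $k$, and under the Exponential Time Hypothesis it must be.

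Two polyhedral questions remain. One is to describe the convex hull of the 1-trees that are even across two given cuts simultaneously. The other, prompted by Proposition 2, is to find the missing inequalities for matroid bases with a congruence modulo 3. We have not tested the algorithms computationally. The bound of Corollary 3 would be a natural place to start, since it needs no LP solver.
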